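# Learning on manifolds without a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd approximate a function on an unknown $q$-dimensional submanifold of a sphere by applying a smooth filter to a series built from the reproducing kernels of $\mathbb S^q$. We ask whether the series itself converges. The answer is given by the ADE classification of singularities. For smooth functions, Riemann's localization principle holds at a point with a power rate if and only if all critical points of the distance from that point are simple. The error then has exact order $n^{-1/N}$, where $N$ is the largest of their Coxeter numbers. The series converges uniformly on generic manifolds of dimension at most five, while from dimension six on there is divergence that survives perturbation. Finally, the series of every square integrable function converges in the mean on all analytic hypersurfaces, and on all analytic surfaces in $\mathbb S^4$ except the Veronese surface. All manifolds are assumed to contain no antipodal pair.

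## 1 Introduction

A basic problem of machine learning is to recover $f(y)=\mathbb E_\tau(z|y)$ from a sample $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ of an unknown distribution $\tau$. Under the manifold hypothesis, the $y_j$ lie on an unknown $q$-dimensional manifold $\mathbb X$. If $\mathbb X$ were known, one could expand $f$ in eigenfunctions of its Laplace–Beltrami operator and truncate the expansion. The partial sums converge in the mean for every square integrable $f$, and faster than any power for smooth $f$.

Mhaskar and O'Dowd [12] found a construction that needs no eigenfunctions. They lift the data to a sphere $\mathbb S^Q$ and form

$$\frac1M\sum_{j=1}^M z_j\sum_{\ell=0}^n h(\ell/n)K_{q,\ell}(x\cdot y_j),$$

where $h$ is a smooth filter and $K_{q,\ell}$ is the reproducing kernel for spherical harmonics of degree $\ell$ on $\mathbb S^q$. They prove that the bias is $O(n^{-\gamma})$ for targets of smoothness $\gamma<2$. The expected value of their estimator is a summability mean of a series of the form

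$$f(x)\sim\sum_{\ell=0}^\infty\int_{\mathbb X}K_{q,\ell}(x\cdot y)f(y)\,d\mu(y),\tag{1.1}$$

where $\mu$ is a multiple of the volume measure. On an equator this is the Fourier–Laplace series. On a curved manifold its terms are not projections, and it is not clear what the filter is hiding.

We study the convergence of (1.1), or equivalently the estimator with the filter removed. The lift in [12] places the data in an open hemisphere. We make the weaker standing assumption that $\mathbb X$ contains no pair of antipodal points.

**Theorem 1.1 (Informal statement).** *Let $S_nf$ be the partial sums of (1.1).*

*(a) If all critical points of $y\mapsto x\cdot y$ on $\mathbb X$ are of type $A$, $D$ or $E$, then $S_nf(x)\to f(x)$ for smooth $f$. The exact order is $n^{-1/N}$, where $N$ is the largest Coxeter number. Otherwise the localization principle holds at $x$ with no power rate, and on an analytic manifold it fails.*

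*(b) On generic manifolds of dimension $1,2,3,4,5$ the convergence is uniform, with the sharp rates $n^{-1/3}$, $n^{-1/4}$, $n^{-1/6}$, $n^{-1/8}$, $n^{-1/12}$. In every dimension $q\ge6$ there is an open set of manifolds on which divergence occurs.*

*(c) On analytic hypersurfaces and on analytic surfaces in $\mathbb S^4$, $S_nf\to f$ in $L^2$ for every $f\in L^2$. The only exception is the Veronese surface.*

Some features of these results deserve mention.

1. The rate depends on the great circles through $x$ that meet $\mathbb X$ orthogonally far from $x$. Further smoothness of $f$ does not improve it. In particular, the rates of [12] for $\gamma>1/2$ cannot be obtained without the filter.
2. The critical dimension and the exponents in (b) are the same in every codimension.
3. The exception in (c) is drastic. On the Veronese surface, the series of the constant function $1$ is $\frac32(1+0-1+1+0-1+\cdots)$ at every point.

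Section 2 discusses earlier work, and Section 3 outlines the argument. Section 4 collects the results that we quote. The theorems are stated in Section 5, illustrated in Section 6, and proved in Section 7.

## 2 Related ideas

Estimators on unknown manifolds based on a kernel of the ambient distance are studied in [4, 7, 12, 13]. The kernels there are compactly supported or rapidly decreasing, so distant parts of the manifold play no role. The unfiltered kernel has size $n^{(q-1)/2}$ at a fixed distance. The effect is visible in the simplest case.

**Example 2.1.** Let $\mathbb X\subset\mathbb S^3$ be a round $2$-sphere of Euclidean radius $\rho$, let $\mu$ be area divided by $4\pi$, and put $t_0=1-2\rho^2$. The image of $\mu$ under $y\mapsto x\cdot y$ is $dt/2$ on $[t_0,1]$. In terms of Legendre polynomials, $\sum_{\ell\le n}K_{2,\ell}=P_{n+1}'+P_n'$. Hence

$$S_n1=1-\tfrac12\big(P_n(t_0)+P_{n+1}(t_0)\big).$$

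The error vanishes on an equator. For every $\rho<1$ it oscillates with amplitude of order $n^{-1/2}$. ∎

The closest classical relative of our question is the Pinsky phenomenon [14]: the spherical Fourier sums of a function with a jump may diverge far from the jump. Kahane [10] studied which surfaces cause this. Pinsky and Taylor [15] explained it by the focusing of waves, and Popov [16] used singularity theory to treat boundaries in general position. We borrow the idea that convergence is decided by focusing. In those papers the expansion is orthogonal and the function is singular. Here the function is smooth, and the focusing comes from the expansion.

The relation between oscillatory integrals and Coxeter numbers is due to Arnold [2], and the uniform estimates that we use are due to Duistermaat [8]. What is special about (1.1) is that its threshold for convergence falls exactly on the boundary of the simple singularities. Our genericity argument is a two-point version of the one for distance functions in [11].

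In codimension at most two, bounding $S_n$ on $L^2$ amounts to the endpoint case of the eigenfunction restriction estimates of Burq, Gérard and Tzvetkov [6]; see (4.2). Wang and Zhang [20] recently removed the logarithm from that estimate for analytic submanifolds, and showed that this is impossible for smooth ones in general. Their theorem gives boundedness of $S_n$, and we use it. It does not decide convergence, as the Veronese surface shows. By the same identity, $\langle S_nf,f\rangle$ is an increment of a Kuznecov sum, whose asymptotics are related to returning normal geodesics in [21, 22].

One step in our classification of surfaces is a form of Segre's projective characterization of the Veronese surface [17]. We include a proof of that step.

## 3 An overview of the proof

Let $\theta_x(y)=\arccos(x\cdot y)$. Near $x$, the Morse lemma turns $S_nf(x)$ into an ordinary partial sum on $\mathbb S^q$, which converges rapidly. What remains has the form

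$$n^{(q-1)/2}\int_{\mathbb X}e^{in\theta_x(y)}\psi(y)\,d\mu(y).$$

At a simple critical point the integral has size $n^{-(q-1)/2-1/N}$, which gives the rate. For the converse, we recover the integral from two consecutive partial sums. We then bound it from below using sublevel sets, or by averaging over points near $x$.

For the theorems on analytic manifolds, Sard's theorem on $\mathbb S^Q$ is of no help, because $\mathbb X$ is a null set and may lie inside its own focal set. We differentiate the condition of criticality along $\mathbb X$ instead. In codimension at most two this leaves a single obstruction: a curve of critical points for an open set of $x$. On a surface in $\mathbb S^4$, these curves make the affine functions into the quadratic forms in three functions. This identifies the Veronese surface.

## 4 Background

**The constant convention.** We write $A\lesssim B$ if $A\le cB$, where $c$ may depend on the manifold and on the fixed functions under discussion, but not on $n$, $M$ or the other running variables. "Smooth" means $C^\infty$ and "analytic" means real analytic.

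### 4.1 Partial sum kernels

The kernels $K_{q,\ell}$ are taken with respect to the probability measure on $\mathbb S^q$. With $\alpha=(q+1)/2$, their generating function is the Poisson kernel

$$\sum_{\ell\ge0}K_{q,\ell}(t)r^\ell=(1-r^2)(1-2rt+r^2)^{-\alpha}.\tag{4.1}$$

Thus $K_{q,\ell}=C^{(\alpha)}_\ell-C^{(\alpha)}_{\ell-2}$ in terms of Gegenbauer polynomials, and for $n\ge1$,

$$D_n:=\sum_{\ell=0}^nK_{q,\ell}=C_n^{(\alpha)}+C_{n-1}^{(\alpha)}=\frac{\alpha}{n+\alpha}K_{q+2,n}+\frac{\alpha}{n-1+\alpha}K_{q+2,n-1}.\tag{4.2}$$

The standard bounds and the complete Darboux expansion [19, §§7.32, 8.21] give the following.

**Proposition 4.1.** *Let $\epsilon>0$. For $0\le\theta\le\pi-\epsilon$,*

$$|D_n(\cos\theta)|\lesssim n^q(1+n\theta)^{-(q+1)/2}.\tag{4.3}$$

*Uniformly for $\epsilon\le\theta\le\pi-\epsilon$,*

$$D_n(\cos\theta)=n^{(q-1)/2}\big(a_n(\theta)e^{in\theta}+\overline{a_n(\theta)}e^{-in\theta}\big)+O(1/n),\tag{4.4}$$

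*where the functions $a_n$ converge with all derivatives to the nowhere vanishing function*

$$a(\theta)=\frac{(1+e^{-i\theta})e^{i\alpha(\theta-\pi/2)}}{\Gamma(\alpha)(2\sin\theta)^\alpha}.$$

### 4.2 Simple singularities

The *corank* $k$ of a critical point of a smooth function of $q$ variables is the dimension of the kernel of its Hessian. By the Morse lemma with parameters, there are local coordinates $(v,w)\in\mathbb R^k\times\mathbb R^{q-k}$ in which the function is

$$\text{const}+\phi(v)+\sum_i\pm w_i^2,\qquad\phi(v)=O(|v|^3).\tag{4.5}$$

For $v$ one may take any map that vanishes at the point and whose differential is bijective on the kernel. For analytic data the coordinates are analytic. We write $\phi_3$ for the cubic part of $\phi$.

The point is *simple* if $\phi$ can be brought to one of the following forms. The type does not change when the function is composed with a diffeomorphism of the line.

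| Type | $\phi$ | Coxeter number $N$ |
|---|---|---|
| $A_1$ | ($k=0$) | $2$ |
| $A_j$, $j\ge2$ | $\pm v^{j+1}$ | $j+1$ |
| $D_j$, $j\ge4$ | $v_1^2v_2\pm v_2^{j-1}$ | $2j-2$ |
| $E_6$ | $v_1^3\pm v_2^4$ | $12$ |
| $E_7$ | $v_1^3+v_1v_2^3$ | $18$ |
| $E_8$ | $v_1^3+v_2^5$ | $30$ |

Each of these polynomials is weighted homogeneous of degree one, and its weights add up to $(k-1)/2+1/N$.

**Proposition 4.2** (Arnold [1, 3]).

*(a) A point of corank $1$ is simple unless $\phi$ is flat. A point of corank $2$ is simple in each of these cases:*

- *$\phi_3$ has three distinct complex linear factors (type $D_4$);*
- *$\phi_3=v_1^2v_2$ and $\phi=g(v_2)+v_1^2m(v)$ with $g$ not flat (type $D_j$, $j\ge5$);*
- *$\phi_3=v_1^3$ and one of the Taylor coefficients of $v_2^4$, $v_1v_2^3$, $v_2^5$ is nonzero (type $E$).*

*(b) In the space of jets of sufficiently high order, the critical points of a simple type with subscript $j$ form a submanifold of codimension $q+j-1$. An unfolding that is versal up to additive constants is transversal to it.*

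*(c) If $q\le5$, the critical jets that are not simple with subscript at most $q+1$ form a closed set, which is a finite union of submanifolds of codimension greater than $2q$.*

### 4.3 Oscillatory integrals and restriction

We use stationary phase, van der Corput's lemma, and Hörmander's $L^2$ bound $O(\lambda^{-q/2})$ for oscillatory integral operators with nondegenerate mixed Hessian [18, Chapters VIII, IX]. We also need two deeper results.

**Proposition 4.3** (Duistermaat [8]). *Let $F(u,b)$ be smooth and real, with $u\in\mathbb R^q$ and $b$ a finite-dimensional parameter. Suppose that $F(\cdot,0)$ has a simple critical point at $0$ with Coxeter number $N$. Then $0$ has a compact neighborhood $V$ such that*

$$\Big|\int e^{i\lambda F(u,b)}\psi(u)\,du\Big|\lesssim\lambda^{-(q-1)/2-1/N},\qquad\lambda\ge1,$$

*uniformly for small $b$ and for $\psi$ in any bounded set of smooth functions supported in $V$.*

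**Proposition 4.4** (Wang and Zhang [20]). *If $\mathbb X$ is a compact analytic $q$-dimensional submanifold of $\mathbb S^{q+2}$, then $\|Y\|_{L^2(\mathbb X)}\lesssim n^{1/2}\|Y\|_{L^2(\mathbb S^{q+2})}$ for all spherical harmonics $Y$ of degree $n\ge1$.*

## 5 Convergence on manifolds

Let $1\le q<Q$. Let $\mathbb X\subset\mathbb S^Q$ be a smooth, compact, connected, $q$-dimensional submanifold without boundary, with $\mathbb X\cap(-\mathbb X)=\emptyset$. Let $\mu$ be its volume measure divided by the volume of $\mathbb S^q$, and put

$$S_nf(x)=\int_{\mathbb X}D_n(x\cdot y)f(y)\,d\mu(y),\qquad x\in\mathbb S^Q.$$

If the measure is normalized to have mass one, as in [12], all limits below acquire the factor $1/\mu(\mathbb X)$.

We write $\mathbb T_y\subset\mathbb R^{Q+1}$ for the tangent space of $\mathbb X$ at $y$. For $x\in\mathbb X$, the set of critical points of $\theta_x$ is

$$\mathcal C(x)=\{y\in\mathbb X\setminus\{x\}:x\perp\mathbb T_y\}.$$

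It contains the points farthest from $x$, and it is compact by Lemma 7.1 below.

**Definition 5.1.** We call $x\in\mathbb X$ an *ADE point* if every point of $\mathcal C(x)$ is simple. Then $\mathcal C(x)$ is finite, and $N(x)\ge2$ denotes the largest of the Coxeter numbers.

The estimator is defined on the whole ambient sphere, so we formulate Riemann's localization principle there.

**Definition 5.2.** The series is *localized of order $\sigma\ge0$* at $x\in\mathbb X$ if $n^\sigma S_nf(x_n)\to0$ for every smooth $f$ vanishing near $x$ and every sequence $x_n\to x$ in $\mathbb S^Q$.

**Theorem 5.1.** *Let $x\in\mathbb X$.*

*(a) If $x$ is an ADE point, the series is localized at $x$ of every order $\sigma<1/N(x)$, and $x$ has a neighborhood $U$ in $\mathbb X$ such that*

$$\sup_U|S_nf-f|\lesssim n^{-1/N(x)}\quad\text{for every smooth }f.$$

*Moreover, $\limsup_n n^{1/N(x)}|S_nf(x)-f(x)|>0$ for some smooth $f$.*

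*(b) If $x$ is not an ADE point, the series is not localized at $x$ of any positive order. If in addition $\mathbb X$ is analytic, it is not localized of order $0$.*

*(c) If $\mathcal C(x)$ contains a nonsimple point of corank at most $3$, the failures in (b) occur with $x_n\equiv x$. If it contains a point of corank exactly $3$, then $S_nf(x)\not\to0$ for some smooth $f$ vanishing near $x$, whether or not $\mathbb X$ is analytic.*

When $f$ vanishes near $x$, the filtered means at $x$ tend to $0$ by the kernel localization estimate in [12]. Filtering is a regular summability method, so $S_nf(x)\not\to0$ means that the series diverges. In particular, **on an analytic manifold of dimension at most three, the series of every smooth function converges at $x$ if and only if $x$ is an ADE point.**

For the next theorem, fix a closed connected $q$-manifold that embeds in $\mathbb R^Q$. Let $\mathcal E$ be the space of its embeddings in an open hemisphere of $\mathbb S^Q$, with the $C^\infty$ topology. Put

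$$(N_1,\dots,N_5)=(3,4,6,8,12),$$

the Coxeter numbers of $A_2,A_3,D_4,D_5,E_6$.

**Theorem 5.2.**

*(a) Let $q\le5$. On an open dense subset of $\mathcal E$, we have $\sup_{\mathbb X}|S_nf-f|\lesssim n^{-1/N_q}$ for every smooth $f$. On a nonempty open subset, this cannot be improved to $o(n^{-1/N_q})$.*

*(b) Let $q\ge6$. For every embedding in a nonempty open subset of $\mathcal E$, the series of some smooth function diverges at some point of $\mathbb X$.*

*(c) For every $q$, on a residual subset of $\mathcal E$, almost every $x\in\mathbb X$ is an ADE point with $N(x)=2$.*

Our last theorem needs no genericity. Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices. By *the Veronese surface* we mean any image, under an orthogonal map, of

$$\big\{\sqrt{3/2}\,(uu^T-I/3):u\in\mathbb S^2\big\}\subset\mathbb S^4.$$

**Theorem 5.3.** *Let $\mathbb X$ be analytic, and let $Q=q+1$ or $(q,Q)=(2,4)$. The following are equivalent.*

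*(i) $\|S_nf-f\|_{L^2(\mu)}\to0$ for every $f\in L^2(\mu)$.*

*(ii) $S_nf\to f$ almost everywhere for every smooth $f$.*

*(iii) Almost every point of $\mathbb X$ is an ADE point.*

*(iv) $\mathbb X$ is not the Veronese surface.*

The Veronese surface lies in no hemisphere, so (i)–(iii) hold for all such manifolds produced by the lift in [12].

These results transfer to the unfiltered estimator $F_n(\mathcal D;x)=M^{-1}\sum_jz_jD_n(x\cdot y_j)$.

**Corollary 5.1.** *Let the sample be independent, let $z$ be bounded, and let $y$ have a bounded density $f_0$ with respect to $\mu$.*

*(a) If $ff_0$ is smooth, $x$ is an ADE point, $N=N(x)$ and $n=\lceil M^{N/(qN+2)}\rceil$, then*

$$\mathbb E|F_n(\mathcal D;x)-f(x)f_0(x)|^2\lesssim M^{-2/(qN+2)}.$$

*(b) If $\mathbb X$ satisfies the equivalent conditions of Theorem 5.3, then $\mathbb E\|F_n(\mathcal D;\cdot)-ff_0\|^2_{L^2(\mu)}\to0$ whenever $n\to\infty$ and $n^q/M\to0$. No smoothness of $f$ or $f_0$ is needed.*

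## 6 Examples

Both examples are homogeneous, so $S_n1$ is constant on the manifold.

### 6.1 The Veronese surface

If $x,y$ correspond to $u,u'\in\mathbb S^2$, then $x\cdot y=(3s^2-1)/2$, where $s=|u\cdot u'|$ is uniformly distributed on $[0,1]$. In particular there are no antipodal pairs. The metric is three times that of the standard projective plane, so $\mu(\mathbb X)=6\pi/4\pi=3/2$. By (4.1), the terms of the series of $1$ have the generating function

$$\frac32\int_0^1\frac{(1-r^2)\,ds}{(1+r+r^2-3rs^2)^{3/2}}=\frac32\cdot\frac{1+r}{1+r+r^2}=\frac32\,(1-r^2+r^3-r^5+\cdots).$$

Thus $S_n1$ runs periodically through the values $\frac32,\frac32,0$. Their mean is $1$, which is the value that the filter recovers. The cause of the divergence is the circle $s=0$ of points farthest from $x$.

### 6.2 The complex projective plane

The same formula with Hermitian matrices embeds $\mathbb{CP}^2$ in $\mathbb S^7$. Now $q=4$, and $\mathcal C(x)$ is a $2$-sphere at distance $2\pi/3$, with nondegenerate Hessian in the two transversal directions. Lemma 7.1 and stationary phase give

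$$S_n1=n^{1/2}\operatorname{Re}(ce^{2\pi in/3})+o(n^{1/2}),\qquad c\ne0.$$

In codimension three, therefore, the operators $S_n$ can be unbounded on $L^2$ even for an analytic manifold.

## 7 Proofs

Section 7.1 reduces the problem to oscillatory integrals. Theorems 5.1 and 5.2 are proved in Sections 7.2 and 7.3, Theorem 5.3 in Sections 7.4 and 7.5, and the corollary in Section 7.6.

### 7.1 Reduction to oscillatory integrals

**Lemma 7.1.** *There is $\epsilon>0$ such that $\theta_x\le\pi-\epsilon$ on $\mathbb X$ and $\theta_x\ge2\epsilon$ on $\mathcal C(x)$, for all $x\in\mathbb X$. There are functions $B_n$, bounded in $C^\infty(\mathbb X\times\mathbb X)$ and vanishing where $\theta_x(y)\le\epsilon/2$, such that for real smooth $f$, uniformly in $x\in\mathbb X$,*

$$S_nf(x)-f(x)=n^{(q-1)/2}\operatorname{Re}\int_{\mathbb X}e^{in\theta_x(y)}B_n(x,y)f(y)\,d\mu(y)+O(1/n).\tag{7.1}$$

*Proof.* The upper bound on $\theta_x$ follows from compactness and the absence of antipodal pairs.

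Fix $p\in\mathbb S^q$. The function $y\mapsto x\cdot y$ on $\mathbb X$ has its maximum $1$ at $x$, with Hessian equal to minus the metric. The same holds for $w\mapsto p\cdot w$ on $\mathbb S^q$ at $p$. By the Morse lemma with parameters and compactness, for small $\epsilon$ there are diffeomorphisms $\eta_x$ from the cap of radius $2\epsilon$ about $p$ onto $\{y\in\mathbb X:\theta_x(y)<2\epsilon\}$, with derivatives bounded uniformly in $x$, such that

$$x\cdot\eta_x(w)=p\cdot w.$$

This gives the lower bound on $\mathcal C(x)$. Comparing Hessians shows that $d\eta_x$ is an isometry at $p$, so the Jacobian $J_x$ satisfies $J_x(p)=1$.

Let $\chi$ be smooth, equal to $1$ on $[0,\epsilon/2]$ and to $0$ on $[\epsilon,\pi]$. After the substitution $y=\eta_x(w)$, the number $S_n(\chi(\theta_x)f)(x)$ is the ordinary Fourier–Laplace partial sum at $p$ of $J_x\cdot(\chi(\theta_x)f)\circ\eta_x$. These functions are bounded in $C^\infty(\mathbb S^q)$ and equal $f(x)$ at $p$. The partial sum is therefore $f(x)+O(1/n)$. Apply (4.4) to the remaining part, with $B_n=2(1-\chi(\theta_x))a_n(\theta_x)$. ∎

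The next lemma reverses this reduction.

**Lemma 7.2.** *Suppose that the series is localized of order $\sigma\in[0,1/2]$ at $x$. Let $V\subset\mathbb X\setminus\{x\}$ be compact. If $\lambda_j\to\infty$, $x_j\to x$ in $\mathbb S^Q$, and the $\psi_j$ are supported in $V$ and bounded in $C^\infty$, then*

$$\lambda_j^{(q-1)/2+\sigma}\int e^{i\lambda_j\theta_{x_j}}\psi_j\,d\mu\to0.\tag{7.2}$$

*If localization is assumed only along the constant sequence, the conclusion holds for $x_j\equiv x$.*

*Proof.* Fix a sequence $x_n\to x$. The functionals $f\mapsto n^\sigma S_nf(x_n)$ tend to zero pointwise on the Fréchet space of smooth functions supported in $V$. By the Banach–Steinhaus and Arzelà–Ascoli theorems, they tend to zero uniformly on bounded sets.

Regard (4.4) for $n$ and $n+1$ as a linear system for the unknowns $n^{(q-1)/2}e^{\pm in\theta}$. Its determinant tends to $-2i|a(\theta)|^2\sin\theta\ne0$. Hence, on any compact subinterval of $(0,\pi)$ and for large $n$,

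$$n^{(q-1)/2}e^{in\theta}=b_n(\theta)D_n(\cos\theta)+c_n(\theta)D_{n+1}(\cos\theta)+O(1/n),$$

with $b_n,c_n$ bounded in $C^\infty$.

It suffices to prove (7.2) along subsequences on which $n=\lfloor\lambda_j\rfloor$ is strictly increasing. Put $\theta=\theta_{x_j}$, multiply the last identity by $n^\sigma e^{i(\lambda_j-n)\theta}\psi_j$, and integrate. Each of the first two terms tends to zero by the first paragraph, and the error is $O(n^{\sigma-1})$. ∎

### 7.2 The ADE criterion

*Proof of Theorem 5.1.* Let $x$ be an ADE point. In (7.1), written at a point $x'$ near $x$, use a partition of unity in $y$. Pieces away from $\mathcal C(x)$ decrease rapidly. Pieces near $\mathcal C(x)$ contribute $O(n^{-1/N(x)})$ by Proposition 4.3, with $x'$ as the parameter. If $f$ vanishes near $x$, the same argument applies to all $x'\in\mathbb S^Q$ near $x$, using (4.4) directly. This proves the upper bounds in (a).

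For the negative assertions, assume localization of order $\sigma\in[0,1/2]$ and fix $y_0\in\mathcal C(x)$. Let $\mathcal K\subset\mathbb T_{y_0}$ be the kernel of the Hessian, and $k$ its dimension. Write $\theta_x$ in the form (4.5) near $y_0$, choosing

$$v(y)=-\frac{\operatorname{proj}_{\mathcal K}y}{\sin\theta_x(y)}.$$

For small $\xi\in\mathcal K$, the point $x_\xi=\sqrt{1-|\xi|^2}\,x+\xi$ lies on $\mathbb S^Q$, because $x\perp\mathcal K$. Near $y_0$,

$$\theta_{x_\xi}=\theta_x+\xi\cdot v+R_\xi,$$

where $R_\xi$ and all its derivatives in $y$ are $O(|\xi|^2)$. When $|\xi|\le\lambda^{-1/2}$, the factor $e^{-i\lambda R_\xi}$ may therefore be included in the amplitude in Lemma 7.2.

Take the rest of the amplitude, including the density of $\mu$, to be a product of bump functions in $v$ and $w$. The integral in $w$ has exact order $\lambda^{-(q-k)/2}$. For a bump function $\psi\ge0$ with $\psi(0)=1$, we obtain

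$$I(\lambda,\xi):=\int_{\mathbb R^k}e^{i\lambda(\phi(v)+\xi\cdot v)}\psi(v)\,dv=o(\lambda^{-\beta}),\qquad\beta=\frac{k-1}2+\sigma,\tag{7.3}$$

uniformly for $|\xi|\le\lambda^{-1/2}$. Localization along the constant sequence gives (7.3) for $\xi=0$.

Let $W(t)=\int_{|\phi|\le t}\psi\,dv$. A multiple of the Fejér kernel majorizes the indicator of $[-t,t]$, so $W(t)\lesssim t\int_0^{1/t}|I(\lambda,0)|\,d\lambda$. Thus (7.3) for $\xi=0$ implies, as $t\to0$,

$$W(t)=o(t^\beta)\ \text{ if }0\le\beta<1,\qquad W(t)=o(t\log(1/t))\ \text{ if }\beta=1.\tag{7.4}$$

We now go through the possible singularities at $y_0$. Only the last case uses $\xi\ne0$.

*Simple points.* Take $\sigma=1/N$. If $k=0$, then (7.3) reads $1=o(1)$. If $k=1$ or $2$, then $\beta<1$ is the sum of the weights, so $W(t)\gtrsim t^\beta$, contrary to (7.4). This proves the last assertion of (a).

*Nonsimple points of corank $1$.* Here $\phi$ is flat, so $W(t)\gtrsim t^\sigma$ for every $\sigma>0$. If $\mathbb X$ is analytic, then $\phi=0$, and the bound holds for $\sigma=0$ as well. Both contradict (7.4).

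*Nonsimple points of corank $2$.* After a linear change of variables, $\phi_3$ is $0$, $v_1^3$ or $v_1^2v_2$. In the first case $|\phi|\lesssim|v|^4$. In the second, Proposition 4.2(a) gives $|\phi|\lesssim|v_1|^3+|v_2|^6$. In both cases $W(t)\gtrsim t^{1/2}$, which contradicts (7.4) with $\sigma=0$.

In the third case, $v_2^{-2}(\partial_1\phi)(sv_2,v_2)=2s+O(v_2)$ is smooth in $(s,v_2)$. So $\partial_1\phi$ vanishes on a curve $v_1=v_2s(v_2)$ with $s(0)=0$. Straightening this curve gives $\phi=g(v_2)+v_1^2m(v)$, and $g$ is flat by Proposition 4.2(a). Hence $W(t)\gtrsim t^{1/2+\sigma}$ for every $\sigma>0$. In the analytic case $g=0$, and this holds for $\sigma=0$. Again (7.4) is contradicted, since we may decrease $\sigma$ so that $\beta<1$.

*Corank $3$.* Take $\sigma=0$, so that $\beta=1$. If $\phi_3=0$, then $W(t)\gtrsim t^{3/4}$, a contradiction. Otherwise $\phi_3$ takes both signs. Choose a thin closed cylinder $T$, not containing $0$, with $\phi_3>0$ on one end and $\phi_3<0$ on the other.

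For small $r$, the functions $r^{-3}\phi(r\,\cdot)$ are uniformly Lipschitz on $T$ and change sign on every segment of $T$ parallel to its axis. Therefore, for $t^{1/3}\le r\le r_0$,

$$|\{v\in rT:|\phi(v)|\le t\}|\gtrsim r^3\cdot t/r^3=t.$$

This range contains $\gtrsim\log(1/t)$ disjoint dilates $rT$. So $W(t)\gtrsim t\log(1/t)$, contrary to (7.4). This completes (c).

*Corank $k\ge4$.* Choose a Schwartz function $g$ with compactly supported Fourier transform and $\int e^{i\phi_3}g\ne0$. This is possible because $e^{i\phi_3}$ is a nonzero tempered distribution. By Fourier inversion,

$$\int e^{i\lambda\phi(v)}\psi(v)g(\lambda^{1/3}v)\,dv$$

is an integral of values $I(\lambda,\xi)$ with $|\xi|\lesssim\lambda^{-2/3}$ against a measure of fixed total variation. By (7.3) it is $o(\lambda^{-(k-1)/2})$. By rescaling and dominated convergence it equals $\lambda^{-k/3}\big(\int e^{i\phi_3}g+o(1)\big)$. Since $k/3<(k-1)/2$, this is impossible, and (b) follows. ∎

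### 7.3 Generic manifolds

*Proof of Theorem 5.2.* For an embedding $\iota$ and distinct points $x,y$, consider the jet at $y$ of the function $\iota(x)\cdot\iota(\cdot)$. The map $p\mapsto\iota(x)\cdot p$ is a submersion on $\mathbb S^Q\setminus\{\pm\iota(x)\}$. Hence this jet depends submersively on the pair of jets of $\iota$ at $x$ and $y$. By the multijet transversality theorem [9, Chapter II, §4], for a residual set of $\iota$, the resulting map on the $2q$-dimensional manifold of pairs is transversal to any given finite collection of submanifolds of the jet space.

Degenerate critical jets have codimension $q+1$. For generic $\iota$, the corresponding pairs therefore form a set of dimension at most $q-1$, whose projection to $\mathbb X$ is null. This proves (c).

If $q\le5$, a generic $\iota$ avoids the set in Proposition 4.2(c). Avoiding it is an open condition, because that set is closed and critical pairs stay away from the diagonal, locally uniformly in $\iota$. The largest Coxeter number with subscript at most $q+1$ is $N_q$. Theorem 5.1(a) and compactness now give the upper bound in (a).

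It remains to produce singularities that survive perturbation. We choose a polynomial $P$ in $v\in\mathbb R^k$ and functions $m_1,\dots,m_q$, with $m_i=v_i$ for $i\le k$, as follows.

- For $q\le5$, let $P$ have type $A_2,A_3,D_4,D_5,E_6$ respectively. Let $1,m_1,\dots,m_q$ be a monomial basis of its local algebra.
- For $q\ge6$, let $P=v_1^3+v_2^3+v_3^3$, let $m_4,m_5,m_6$ be the products $v_iv_j$ with $i<j$, and let the remaining $m_i$ be zero.

For $u=(v,w_{k+1},\dots,w_q)$, put $g(u)=P(v)+\sum_{i>k}(w_i-m_i(v))^2$. Consider two germs of $q$-dimensional submanifolds of $\mathbb S^{q+1}\subset\mathbb S^Q$:

$$x(b)=\frac{(1,b,0)}{\sqrt{1+|b|^2}},\qquad y(u)=\Big(g(u),\,u,\,\sqrt{1-g(u)^2-|u|^2}\Big).$$

Their base points are orthogonal, so after a rotation both lie in our hemisphere. By the disc theorem, any embedding in $\mathcal E$ can be composed with a compactly supported diffeomorphism of the hemisphere so that its image contains both germs. With $w_i'=w_i-m_i(v)+b_i/2$, we have

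$$\sqrt{1+|b|^2}\;x(b)\cdot y(u)=P(v)+\sum_{i=1}^qb_im_i(v)+\sum_{i>k}\big(w_i'^2-b_i^2/4\big).$$

The positive factor on the left affects neither types nor transversality.

For $q\le5$, this family is versal up to additive constants, so it is transversal to the jets of the type of $P$. For $q\ge6$, the critical points of corank $3$ are given by $w'=0$ and the vanishing of the three first and six second derivatives of $P+\sum b_im_i$. The linear parts of these nine equations are $b_1,\dots,b_6$ and $6v_1,6v_2,6v_3$. So the family is transversal to the jets of corank $3$.

A transversal intersection persists under perturbation. Every nearby embedding thus has a pair $x$, $y\in\mathcal C(x)$ of the same type, or of corank $3$, respectively. For $q\le5$, intersect this open set with the open dense set found above and apply Theorem 5.1(a). For $q\ge6$, apply Theorem 5.1(c). ∎

### 7.4 Almost everywhere convergence on analytic manifolds

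In this section and the next, $\mathbb X$ is analytic. Let $\mathbb V_x$ be the orthogonal complement of $\mathbb T_x\oplus\mathbb Rx$, so that $\dim\mathbb V_x=Q-q$. For $b\perp\mathbb T_y$, let $H_y(b)$ be the Hessian at $y$ of the function $y'\mapsto b\cdot y'$ on $\mathbb X$. It is linear in $b$, and $H_y(y)$ is minus the metric.

Let $Z_k$ be the set of pairs $(x,y)$ with $y\in\mathcal C(x)$ of corank $k$. For such a pair, let $\mathcal K=\ker H_y(x)$, and let $C$ be the third derivative of $y'\mapsto x\cdot y'$ restricted to $\mathcal K$. Up to a nonzero factor, its cubic form is $\phi_3$. Put $e=y-(x\cdot y)x$. Then

$$e\perp x,\qquad e\perp\mathbb T_y,\qquad H_y(e)(w,w')=-w\cdot w'\quad(w,w'\in\mathcal K).$$

We shall use the following form of Sard's theorem. A semianalytic set $Z\subset\mathbb X\times\mathbb X$ is a countable union of analytic manifolds [5]. Almost every $x$ is a regular value of the first projection on all of them. For such $x$, every $(x,y)\in Z$ lies on an analytic local section $x'\mapsto(x',y(x'))$ of $Z$. The same holds with the two factors exchanged.

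**Lemma 7.3.** *Let $(\dot x,\dot y)$ be the velocity of a curve in $Z_k$ through $(x,y)$. Then*

$$\dot x\cdot w+H_y(x)(\dot y,w)=0,\qquad w\in\mathbb T_y.\tag{7.5}$$

*In particular, $\dot y\in\mathcal K$ if and only if $\dot x\perp\mathbb T_y$. In that case,*

$$H_y(\dot x)(w,w')+C(\dot y,w,w')=0,\qquad w,w'\in\mathcal K.\tag{7.6}$$

*If $k\le2$, $\mathcal K=\mathbb V_x$, and every $\dot x\in\mathbb T_x$ occurs for some such curve, then $y$ has type $A_2$ or $D_4$.*

*Proof.* In local coordinates, differentiating $x\cdot\partial_iy=0$ gives (7.5). The derivative of a symmetric matrix of constant rank vanishes as a bilinear form on its kernel. Applied to the matrix $(x\cdot\partial_i\partial_jy)$, this gives (7.6).

If $\mathcal K=\mathbb V_x$, then $e$ is orthogonal to $x$ and to $\mathbb V_x$, so $e\in\mathbb T_x$. Taking $\dot x=e$ gives $C(\dot y,w,w)=|w|^2$ on $\mathcal K$. Thus the gradient of the cubic form vanishes at no nonzero real vector. For $k=1$, this means type $A_2$. For $k=2$, it excludes a repeated factor, which would be real, and so the type is $D_4$. ∎

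**Lemma 7.4.** *If $Q=q+1$, almost every $x$ is an ADE point. If $Q=q+2$ and this fails, then $Z_1$ contains an analytic manifold $Y$ of dimension $q+1$ on which the first projection is a submersion.*

*Proof.* For almost every $x$, each $(x,y)\in Z_k$ lies on a local section over $x$. Then $\dot x\in\mathbb T_x$ is arbitrary in (7.5), which gives $\mathcal K\perp\mathbb T_x$. Since also $\mathcal K\perp x$, we have $\mathcal K\subset\mathbb V_x$. If equality holds, $y$ is simple by Lemma 7.3.

A nonsimple point can therefore occur only when $Q=q+2$ and $k=1$. Then $\phi=0$, so $\mathcal C(x)$ contains a curve of points of corank $1$. The $q$-dimensional pieces of $Z_1$ have countable fibers over the regular value $x$. Hence this curve meets a piece of larger dimension. That dimension is $q+1$, because the fibers are tangent to $\mathcal K$. ∎

The following lemma is the main step towards Theorem 5.3.

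**Lemma 7.5.** *If $(q,Q)=(2,4)$ and $Z_1$ contains a manifold $Y$ as in Lemma 7.4, then $\mathbb X$ is the Veronese surface.*

*Proof.* *Step 1: affine functions are determined by their $2$-jets.* For fixed $y$, the points $x$ with $(x,y)\in Y$ lie on the unit sphere of the three-dimensional space $\mathbb T_y^\perp$. They satisfy the quadratic equation $\det H_y(x)=0$, which fails at $x=y$. So the fibers of the second projection have dimension at most one. After shrinking $Y$, both projections are submersions.

Suppose that the linear map $H_y$ had a kernel, for some $y$ in the projection of $Y$. Then the quadratic form $\det H_y$ would have rank at most two, and its zero set would lie in two planes. Thus $\mathbb X$ would contain an arc of a great circle. Being compact and analytic, it would contain the whole circle, and hence an antipodal pair. Therefore $H_y$ is injective.

Let $\mathcal L$ be the six-dimensional space of affine functions on $\mathbb R^5$. An element of $\mathcal L$ whose $2$-jet on $\mathbb X$ vanishes at $y$ is zero, by the injectivity of $H_y$. Since $2$-jets in two variables also form a six-dimensional space, each one belongs to exactly one element of $\mathcal L$.

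*Step 2: square roots.* Work in a small box $U\times\Omega$ about a point $(x_0,y_0)\in Y$. There $Y=\{\zeta=0\}$ for an analytic $\zeta$ with $d_x\zeta\ne0$ and $d_y\zeta\ne0$. On the arc $\Gamma_x=\{y\in\Omega:\zeta(x,y)=0\}$, the function $x\cdot y$ is critical, with a constant value $c(x)$ and a Hessian of rank one. So $x\cdot y-c(x)$ is $\zeta^2$ times a nonvanishing function. We may write

$$x\cdot y-c(x)=\pm\ell_x(y)^2,$$

where $\ell_x$ is an analytic defining function of $\Gamma_x$. In particular, $\ell_x^2\in\mathcal L$. On $\Gamma_x$ we have $H_y(x)=\pm2(d\ell_x)^2$. By Step 1, arcs belonging to different $x$ are therefore transversal wherever they meet.

We claim that

$$\ell_x\ell_{x'}\in\mathcal L\quad\text{whenever }\Gamma_x\cap\Gamma_{x'}\ne\emptyset.\tag{7.7}$$

Let $x\ne x'$, let $y$ be a common point, and let $B\in\mathcal L$ have the same $2$-jet at $y$ as $\ell_x\ell_{x'}$. Choose an analytic arc $x(t)$ with $x(0)=x$ and $y\in\Gamma_{x(t)}$. At $y$, the differential $d\ell_{x(t)}$ is proportional to $d\ell_x-s(t)\,d\ell_{x'}$, where $s$ is analytic and injective. By Step 1,

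$$L_t=\ell_x^2-2s(t)B+s(t)^2\ell_{x'}^2$$

is a multiple of $\ell_{x(t)}^2$. Thus $L_t$ and $dL_t$ vanish on $\Gamma_{x(t)}$. Differentiating in $t$ along this moving arc shows that $\partial_tL_t$ vanishes there too.

It follows that $B=s\ell_{x'}^2$ and $\ell_x^2=s^2\ell_{x'}^2$ on $\Gamma_{x(t)}$. So the analytic function $B^2-\ell_x^2\ell_{x'}^2$ vanishes on infinitely many arcs through $y$ with distinct tangents. It must vanish identically, which proves (7.7).

*Step 3: a quadratic parametrization.* Take three distinct arcs $\Gamma_{x_1},\Gamma_{x_2},\Gamma_{x_3}$ through $y_0$. Move $x_3$ slightly so that $y_0\notin\Gamma_{x_3}$. By transversality, the arcs still meet pairwise. Put $u_i=\ell_{x_i}$.

By (7.7), the six products $u_iu_j$ belong to $\mathcal L$. They are linearly independent, because $u_1/u_3$ and $u_2/u_3$ are local coordinates at $y_0$. Hence there is a basis $p,\Phi_1,\dots,\Phi_5$ of the quadratic forms on $\mathbb R^3$ such that $1=p(u)$ and $y=\Phi(u)$ on $\Omega$.

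The identity $|\Phi|^2=p^2$ holds on an open cone, and so everywhere. At a zero of $p$ all quadratic forms would vanish, so $p$ is positive definite. Thus $u\mapsto\Phi(u)/p(u)$ embeds $\mathbb{RP}^2$ analytically in $\mathbb S^4$. Its image shares an open set with $\mathbb X$, and therefore equals $\mathbb X$.

*Step 4: the metric.* The symmetric biquadratic form $p(u)p(u')-\Phi(u)\cdot\Phi(u')$ vanishes for $u=u'$. Such forms make up a space of dimension $21-15=6$, so they are exactly the quadratic forms in $u\times u'$. Ours is positive for independent $u,u'$. After a linear change of $u$, the points $x,y$ corresponding to $u,u'$ satisfy

$$1-x\cdot y=\frac{|u\times u'|^2}{p(u)p(u')}.$$

Let $P$ be the matrix of $p$, and let $|u|=1$ correspond to a point $x\in U$. The quotient $|u\times u'|^2/p(u')$ has a curve of critical points in $\mathbb{RP}^2$, with some critical value $\kappa$. Hence $I-uu^T-\kappa P$ has rank at most one. This forces $I-\kappa P$ to be singular, which leaves at most three values of $\kappa$. It also forces either $I-\kappa P=0$ or $u\in\operatorname{range}(I-\kappa P)$. The second alternative confines $u$ to finitely many planes. Since $U$ is open, $P$ is a multiple of $I$.

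For unit vectors $u,u'$, we now have

$$x\cdot y=1-c+c\,(u\cdot u')^2=(1-2c/3)+c\big((u\cdot u')^2-1/3\big)$$

for some $c>0$. The last summand is a kernel of rank five, orthogonal to the constants on $\mathbb S^2$. The kernel $x\cdot y$ has rank at most five, so $c=3/2$. These are the inner products of the Veronese surface, and they determine $\mathbb X$ up to an orthogonal map. ∎

### 7.5 Mean convergence

To pass from almost everywhere convergence to mean convergence, we must exclude concentration on the exceptional null set. Call a pair $(x,y)$ with $y\in\mathcal C(x)$ *harmless* if one of the following holds:

1. the corank is at most $1$, or the type is $D_4$;
2. the inner product is a nondegenerate pairing of $\mathbb T_x$ with $\mathbb T_y$;
3. $q=k=2$, $C\ne0$, and $\mathbb T_x$ is not orthogonal to $\mathbb T_y$.

The critical pairs form a compact set by Lemma 7.1, and the harmless ones are open in it. So the set $\mathcal B$ of all $y$ that occur in a pair which is not harmless is compact.

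**Lemma 7.6.** *If $Q=q+1$ or $(q,Q)=(2,4)$, then $\mu(\mathcal B)=0$.*

*Proof.* Suppose that $\mu(\mathcal B)>0$.

Let $Q=q+1$. By Sard's theorem there is an analytic section $x(y)$ over an open set, with fixed corank $k\ge2$ and degenerate pairing. For $\dot y\in\mathcal K$, the vector $\dot x$ is orthogonal to $\mathbb T_y$ and to $x$. So $\dot x=b(\dot y)e$ for a linear form $b$, and (7.6) gives

$$C(\dot y,w,w')=b(\dot y)\,w\cdot w'.$$

Choose $w=w'\in\mathcal K$ nonzero and orthogonal to $\dot y$. The symmetry of $C$ gives $b(\dot y)=0$. Thus $\dot x=0$ whenever $\dot y\in\mathcal K$.

Degeneracy of the pairing means that the unit normal $\mathbf n_x\in\mathbb V_x$ lies in $\mathbb T_y$. By (7.5) it lies in $\mathcal K$. Differentiating the identity $\mathbf n_{x(y)}\cdot y=0$ in the direction $\dot y=\mathbf n_x$ now gives $1=0$.

Let $(q,Q)=(2,4)$. There is an analytic section $x(y)$ of corank $2$, nowhere of type $D_4$, along which either $\mathbb T_x\perp\mathbb T_y$ identically or $C=0$ identically.

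In the first case, $\mathcal K=\mathbb T_y=\mathbb V_x$. By Lemma 7.3, $dx$ is not onto, so $\dot x=0$ for some $\dot y\ne0$. Extend $\dot y\in\mathbb V_x$ to a normal field $\mathbf n$ near $x$. Differentiating $\mathbf n_{x(y)}\cdot y=0$ gives $|\dot y|^2=0$, a contradiction.

In the second case, (7.6) gives $H_y(\dot x)=0$ for all $\dot y$. If $x(y)$ is constant, then $y\mapsto x\cdot y$ is constant on an open set, and hence on $\mathbb X$. Otherwise the linear map $H_y$ has a two-dimensional kernel for an open set of $y$, so its image consists of multiples of the metric. Then $\mathbb X$ is totally umbilical, and so a round sphere. On a round sphere, a linear function with a degenerate critical point is again constant. But $y\mapsto x\cdot y$ cannot be constant on $\mathbb X$, since it equals $1$ only at $x$. ∎

*Proof of Theorem 5.3.* Section 6.1 shows that each of (i) and (ii) implies (iv). Lemmas 7.4 and 7.5 show that (iv) implies (iii), and Theorem 5.1(a) shows that (iii) implies (ii). It remains to deduce (i) from (ii).

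Regard $\mathbb X$ as a submanifold of $\mathbb S^{q+2}$, and let $R_n$ be the restriction of spherical harmonics of degree $n$ to $\mathbb X$. By (4.2),

$$S_n=\frac{\alpha}{n+\alpha}R_nR_n^*+\frac{\alpha}{n-1+\alpha}R_{n-1}R_{n-1}^*.$$

Proposition 4.4 shows that the $S_n$ are uniformly bounded on $L^2(\mu)$. By Lemma 7.6, smooth functions vanishing near $\mathcal B$ are dense. It suffices to treat such a function $f$, which we may take real.

Split the integral in (7.1) by a finite partition of unity on $\mathbb X\times\operatorname{supp}f$. Pieces without critical pairs decrease rapidly. Every other piece may be taken to lie in a small neighborhood of a harmless pair. We estimate these pieces, including the factor $n^{(q-1)/2}$.

In case 1 the piece is uniformly bounded, by stationary phase in $q-1$ variables or by Proposition 4.3.

In case 2, the mixed Hessian of $\theta$ at the pair is the pairing divided by $-\sin\theta$. Hörmander's bound shows that the piece is $O(n^{-1/2})$ in $L^2$.

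In case 3, choose coordinates $(v,s)$ for $y$ such that $\partial_v^3\theta\ne0$ and $d_x\partial_v\theta\ne0$. Let $v_*(x,s)$ be the zero of $\partial_v^2\theta$, and put $\delta(x,s)=\partial_v\theta|_{v=v_*}$. Then $d_x\delta\ne0$. For a small constant $c$, we have

$$|\partial_v^2\theta|\gtrsim|\delta|^{1/2}\ \text{ where }|v-v_*|\ge c|\delta|^{1/2},\qquad|\partial_v\theta|\ge|\delta|/2\ \text{ elsewhere}.$$

By van der Corput's lemma, the integral in $v$ is

$$\lesssim n^{-1/2}|\delta|^{-1/4}+\min\big(|\delta|^{1/2},(n|\delta|)^{-1}\big)\lesssim n^{-1/2}|\delta|^{-1/4}.$$

So the piece is dominated by a multiple of $\int|\delta(x,s)|^{-1/4}ds$. This function of $x$ is in $L^2$, by Minkowski's inequality and $d_x\delta\ne0$.

Altogether, $|S_nf-f|\le G+r_n$, where $G\in L^2$ is independent of $n$ and $\|r_n\|_2\to0$. By (ii) and dominated convergence, $\min(|S_nf-f|,G)\to0$ in $L^2$. Hence $S_nf\to f$ in $L^2$. ∎

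### 7.6 Discretization

*Proof of Corollary 5.1.* We have $\mathbb EF_n(\mathcal D;x)=S_n(ff_0)(x)$. Since $\mu\{\theta_x\le r\}\lesssim r^q$, summing (4.3) over dyadic shells gives $\int D_n(x\cdot y)^2\,d\mu(y)\lesssim n^q$, uniformly in $x\in\mathbb X$. Therefore

$$\mathbb E|F_n(\mathcal D;x)-f(x)f_0(x)|^2\lesssim|S_n(ff_0)(x)-f(x)f_0(x)|^2+n^q/M.$$

Part (a) follows from Theorem 5.1(a). For part (b), integrate in $x$ and use Theorem 5.3. ∎

## 8 Conclusions

The construction of Mhaskar and O'Dowd attaches a series to every function on a submanifold of a sphere, using only the dimension of the manifold. The filtered series sees only the part of the manifold near the point of evaluation. The unfiltered series also sees how the manifold focuses on itself. Its rate is the reciprocal of a Coxeter number, and generic uniform convergence ends at dimension five. Among analytic hypersurfaces and analytic surfaces in $\mathbb S^4$ without antipodal pairs, mean convergence fails on exactly one manifold.

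Several questions remain open.

- At points of corank four or more, our lower bound uses evaluation points near $x$. We do not know whether the series of every smooth function can converge at $x$ itself.
- Lemma 7.4 holds in codimension two for every $q$. Which analytic manifolds of dimension $q\ge3$ are exceptional?
- What is the least smoothness of a filter that gives uniform convergence on generic manifolds of dimension $q\ge6$?
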